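# On Multi-Bit Channels, the Semantic Security of Finite-Field Wiretap Encryption Depends on the Basis

Claude

*Autonomous unpublished manuscript*

**Abstract**

The wiretap scheme of Bellare and Tessaro pads a message block with $r$ random bits, multiplies it by a random element of $\mathrm{GF}(2^k)$, and applies an error-correcting code. Their proof of semantic security does not cover all symmetric channels with multi-bit inputs. We show that on such channels security depends on how the field is represented.

Suppose the field is given in a polynomial basis of fixed degree over a subfield $\mathrm{GF}(2^e)$, with the padding in the lowest coefficients. In the worst case over memoryless channels and linear codes, the scheme then tolerates $r-e$ bits of leakage, up to $o(k)$, rather than $r$. The attack uses two fixed messages and a symmetric channel that outputs one noisy bit per use. For tower bases it can break the scheme at half the secrecy capacity, with a code that nearly achieves the receiver's capacity, and the fraction one half is optimal. In contrast, with $e\approx\sqrt k$ the unmodified scheme is semantically secure on every discrete memoryless channel, with any code, at rates approaching the code rate minus the adversary's capacity.

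## 1 Introduction

In Wyner's wiretap model [20], privacy comes from noise on the adversary's channel. Bellare and Tessaro [1] showed that one field multiplication and a linear code suffice for semantic security at the optimal rate, for example over binary symmetric channels. Their scheme reads $k$-bit strings as elements of $\mathrm{GF}(2^k)$. It does not specify a basis, and for their theorems the choice is irrelevant. This paper shows that, on the next class of channels they ask about, the choice can cost half the rate.

**The scheme.** Let $\mathsf E$ be a code with $k$-bit inputs whose codewords occupy $n$ channel uses. To encrypt $t$ blocks of $b$ bits, pick a random nonzero field element $A$ and random strings $R[i]$ of $r=k-b$ bits, and send
$$\mathcal E_t(M)=\mathsf E(A)\,\|\,\mathsf E\big(A\cdot(M[1]\|R[1])\big)\,\|\cdots\|\,\mathsf E\big(A\cdot(M[t]\|R[t])\big).\tag{1}$$
If the adversary's channel has capacity $C$ bits per use, we call $nC$ the *leakage*. The scheme is designed on the principle that $r$ random bits absorb almost $r$ bits of leakage.

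**Previous work.** For random messages this principle follows from the leftover hash lemma. The step to arbitrary messages is Lemma 5.6 of [1], which assumes a symmetric channel with one-bit inputs. Section 5.5 of [1] extends it to XOR noise on $l$-bit inputs and asks about all symmetric channels with $l$-bit inputs.

Later work reaches general channels by changing the scheme, either through other hash families [10, 11] or by discarding messages [19]. We know of no earlier attack on (1), and no analysis of it for all messages on general channels.

**Our results.** Say that a representation has *type* $(e,d,a)$ if field elements are polynomials of degree below $d$ over $\mathrm{GF}(2^e)$ and the padding fills the $a$ lowest coefficients. Thus $k=de$ and $r=ae$. Fix $1\le a<d$ and $\varepsilon>0$, and let $e$ grow, with $n=\Theta(k)$ and $t$ at most polynomial in $k$.

- **Security (Theorem 4.2).** If the leakage is at most $r-e-\varepsilon e$, the distinguishing advantage is exponentially small. This holds for every fixed discrete memoryless channel and every code.
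- **Attack (Theorem 5.5).** There is a fixed symmetric channel such that, for all large multiples $e$ of a constant, some injective linear code has leakage at most $r-e+\varepsilon e$ and advantage exponentially close to $1$. A constant number of blocks suffices, and one block suffices when $a=1$.

So in the worst case exactly one subfield symbol of the padding is wasted. When $a=1$, that is the entire padding.

Every representation is secure up to half of the intended rate $k/n-C$ (Theorem 4.2), and this fraction cannot be improved (Corollary 5.6). Representations with $e,d=\Theta(\sqrt k)$ approach the full intended rate. In particular, the question of [1] has a negative answer, and the failure extends to their concrete unseeded scheme with messages fixed in advance.

**A concrete instantiation.** Take the standard modulus $\theta^{k}+\theta^{k/2}+1$ with $k=2\cdot3^s$, and use $k/3$ random bits. If they occupy the exponents divisible by $3$, then for every $\varepsilon>0$ some symmetric channel and linear code break the scheme with leakage at most $\varepsilon k$. If they occupy the first third of each run of $3^{\lfloor s/2\rfloor}$ exponents, the scheme withstands leakage $(1/3-\varepsilon)k$ on every discrete memoryless channel. Only the positions of the padding bits differ.

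**Scope.** Our attacks do not contradict the theorems of [1]. The channels and codes are built for the purpose, and the input length $l$ is a large constant depending on $\varepsilon$. We prove that the generator matrices exist without bounding the time to find them. For the seeded notion of [1], where messages may depend on $A$, we also give an explicit example with $l=6$. Our positive results concern the unseeded scheme (1).

**Related work.** Appendix A gives a fuller comparison and the sources of our techniques.

## 2 Preliminaries

**Notation.** We write $\lg$ for the base-two logarithm, $h_2$ for binary entropy, $\mathbf{SD}$ for statistical distance, and $\mathrm{Tr}$ for the trace to $\mathrm{GF}(2)$. Linear means $\mathrm{GF}(2)$-linear unless another field is named. Constants in asymptotic notation may depend on all parameters held fixed.

**Channels.** A channel $\mathsf{Ch}$ has finite alphabets and transition probabilities $\mathsf{Ch}[x,z]$. Its input alphabet is denoted $\Sigma$, and $\mathsf{Ch}^n$ denotes $n$ independent uses. Its capacity $\mathbf C(\mathsf{Ch})$, like all our rates, is measured in bits per use.

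A *predicate channel with noise* $p\in[0,1/2)$ applies a balanced function $f:\{0,1\}^l\to\{0,1\}$ to its input and flips the result with probability $p$. The rows of its matrix are permutations of one another, and so are the columns. It is therefore symmetric in the sense of [1]. A uniform input gives a uniform output, and the capacity is $1-h_2(p)$.

We use two textbook facts [8].

- For every channel there is an output distribution $Q$ such that the relative entropy $D(\mathsf{Ch}(x)\|Q)$ is at most $\mathbf C(\mathsf{Ch})$ for all $x$.
- At any fixed rate below $1-h_2(p)$, binary linear codes of growing length achieve vanishing maximal error on the binary symmetric channel with crossover probability $p$.

**Character sums and curves.** Multiplicative characters, including the trivial one, are extended by $\chi(0)=0$. Besides the Riemann–Roch theorem [16], we need the following two results.

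**Lemma 2.1 [14, Theorem 2.1]** *Let $K=F(\theta)$ have degree $d$ over a finite field $F$. Let $1\le a\le d$ and $V=F+F\theta+\dots+F\theta^{a-1}$. For every nontrivial character $\chi$ of $K^*$ and every $u\in K$,*
$$\Big|\sum_{v\in V}\chi(u+v)\Big|\le\big(|F|^{1/2}+1\big)\binom{d-1}{a}|F|^{a/2}.$$

**Lemma 2.2 [5, Section 3.2 and Lemma 2.1(ii)]** *There is an absolute constant $c_0>0$ such that, for every prime power $q$ and every $g$, some smooth projective geometrically irreducible curve of genus $g$ over $\mathrm{GF}(q)$ has at least $c_0\,g\lg q$ rational points. If $g>1$, the curve has a place of every degree greater than $2g$.*

## 3 Encryption and Field Representations

**Representations.** Let $K=\mathrm{GF}(2^k)$. A *representation* identifies $K$ with $\{0,1\}^k$ through an ordered basis. Given the block length $b$, its *padding space* is
$$V=\{0^b\|R: R\in\{0,1\}^r\}\subseteq K .$$
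Each message block names a coset $u+V$. Its encryption is $\mathsf E(A(u+v))$ for a uniform $v\in V$, where $\mathsf E:K\to\Sigma^n$.

Suppose $k=de$, and let $F$ be the subfield of size $2^e$. The representation has *type $(e,d,a)$*, where $1\le a<d$, if $V=F+F\theta+\dots+F\theta^{a-1}$ for some $\theta$ with $K=F(\theta)$.

**Security and rate.** Let $\mathsf Z(M)=\mathsf{ChA}^{(t+1)n}(\mathcal E_t(M))$ be the adversary's view. The distinguishing advantage is
$$\mathbf{Adv}^{\rm ds}(\mathcal E_t;\mathsf{ChA})=\max_{M_0,M_1}\mathbf{SD}(\mathsf Z(M_0);\mathsf Z(M_1)).$$
It is within a factor of two of the semantic-security advantage [2]. We call $b/n$ the rate. Sending $A$ reduces it by the factor $t/(t+1)$, which tends to $1$ as $t$ grows.

## 4 Security on Arbitrary Memoryless Channels

Multiplication by $A$ is diagonalized by the characters of $K^*$. Accordingly, define
$$\lambda=\max_{\chi\ne1,\ u\in K}\big|\mathbf E_{v\in V}\,\chi(u+v)\big| .$$
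The next lemma is a statistical-distance version of the spectral argument of Wiese and Boche [19].

**Lemma 4.1 [One block]** *Let $W$ be a channel with input alphabet $K$, and let $Q$ be a distribution on its outputs. Suppose that for every $x$, the output $z$ of $W(x)$ satisfies $W[x,z]\le2^hQ(z)$ except with probability $\eta$. Then for all $u_0,u_1\in K$, with $v$ uniform in $V$,*
$$\mathbf E_{A\in K^*}\,\mathbf{SD}\big(W(A(u_0+v));W(A(u_1+v))\big)\le\eta+2^{1-r}+\lambda2^{h/2}.$$

**Proof:** Put $w_z(x)=W[x,z]$ if $x\neq0$ and $W[x,z]\le2^hQ(z)$, and $w_z(x)=0$ otherwise. Expand $w_z=\sum_\chi\widehat w_z(\chi)\chi$. The coefficient of the trivial character is $\omega(z)=\mathbf E_{x\in K^*}w_z(x)$, and $\sum_z\omega(z)\le1$.

Fix $u$. Let $P_A$ be the distribution of $W(A(u+v))$, and set
$$P'_A(z)=\mathbf E_v\,w_z(A(u+v))=\sum_\chi\widehat w_z(\chi)\,\chi(A)\,\mathbf E_v\chi(u+v).$$
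Then $\|P_A-P'_A\|_1\le\eta+2^{-r}$. The trivial character contributes $\pi\omega(z)$, where $\pi=\Pr[u+v\ne0]\ge1-2^{-r}$. By Parseval's identity,
$$\mathbf E_A\,|P'_A(z)-\pi\omega(z)|^2\le\lambda^2\,\mathbf E_{x\in K^*}w_z(x)^2\le\lambda^22^hQ(z)\,\omega(z).$$
Taking square roots, summing over $z$ and applying Cauchy–Schwarz gives $\mathbf E_A\|P'_A-\pi\omega\|_1\le\lambda2^{h/2}$. Hence
$$\mathbf E_A\|P_A-\omega\|_1\le\eta+2^{1-r}+\lambda2^{h/2}.$$
Since $\omega$ does not depend on $u$, the triangle inequality finishes the proof. ∎

**Theorem 4.2 [DS-security]** *For every channel $\mathsf{ChA}$, with capacity $C$, there is $c>0$ such that for every function $\mathsf E:K\to\Sigma^n$, every $t\ge1$ and every $\delta>0$,*
$$\mathbf{Adv}^{\rm ds}(\mathcal E_t;\mathsf{ChA})\le t\Big(2^{-c\delta^2n}+2^{1-r}+2^{(n(C+\delta)-\tau)/2}\Big).$$
*One may take $\tau=2r-k$ for every representation, and $\tau=r-e-2d$ for a representation of type $(e,d,a)$.*

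**Proof:** Let $W=\mathsf{ChA}^n\circ\mathsf E$, and take $Q$ as in Section 2. For each $x$, the variable $\lg(W[x,z]/Q^n(z))$ is a sum of $n$ independent terms. Each has mean at most $C$ and lies in a bounded range determined by $\mathsf{ChA}$. By Hoeffding's inequality, Lemma 4.1 applies with $h=n(C+\delta)$ and $\eta=2^{-c\delta^2n}$.

Revealing $A$ can only increase the advantage. Given $A$, the blocks are independent, so their distances add up to a bound on the total distance. It remains to show $\lambda^2\le2^{-\tau}$.

For any $V$, expand the indicator of $u+V$ in additive characters. This writes $\sum_v\chi(u+v)$ as an average of signed Gauss sums, each of modulus at most $2^{k/2}$. Thus $\lambda\le2^{k/2-r}$.

For type $(e,d,a)$, Lemma 2.1 gives
$$\lambda\le2^{1+e/2}\cdot2^{d-1}\cdot2^{-r/2}=2^{-(r-e-2d)/2}.\qquad∎$$

**The resulting rates.** The condition $nC<2r-k$ is equivalent to $b<(k-nC)/2$. So every representation is secure at any fixed rate below half the intended one.

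For the full rate, take codes with $k/n$ tending to a limit greater than $C$. By fixing $O(\sqrt k)$ input bits we may assume $k$ is a square. Put $e=d=\sqrt k$ and $\delta=n^{-1/4}$, and let $a$ be least with $ae\ge n(C+2\delta)+3e$. For $t\le n$ the advantage is $2^{-\Omega(\sqrt n)}$, and $b=k-nC-o(n)$.

This representation can be constructed in deterministic polynomial time [15]. For a degraded pair of symmetric channels and a capacity-achieving code, the rate tends to the secrecy capacity [12]. The code need not be linear.

## 5 A Matching Attack

We now show that the term $-e$ in Theorem 4.2 is necessary, even for symmetric channels and linear codes.

Suppose $V$ is a vector space over $F$. The zero block is encrypted through a random point of $AV$, a set closed under multiplication by $F^*$. Any function invariant under a large subgroup of $F^*$ therefore takes unusually few values on it. We build such a function from field norms.

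The difficulty is to deliver its value to the adversary. Norms are nonlinear functions of $\Theta(k)$ bits, whereas the code is linear and the channel reads a bounded number of bits at a time. Moreover, for a tight result the leakage can barely exceed the length of the value delivered.

### 5.1 An Invariant Built from Norms

Fix $1\le a<d$, and let $k=de$. Let $D$ divide $e$, put $j=e/D$, and assume $2^j\ge D$. Let $F_0\subseteq F$ be the subfield of size $2^j$.

In an $F_0$-basis of $F$, the norm $\mathrm{Nm}:F\to F_0$ is a homogeneous polynomial of degree $D$ in $D$ variables. Its kernel $H\subseteq F^*$ has size $(2^e-1)/(2^j-1)$.

Write $x_0,\dots,x_{d-1}$ for the coordinates of $x\in K$ in some $F$-basis. Choose distinct $\xi_1,\dots,\xi_D\in F_0$, and define
$$\Psi(x)=\Big(\mathrm{Nm}(x_0),\ \mathrm{Nm}(x_a),\ \big(\mathrm{Nm}(\xi_sx_0+x_i)\big)_{1\le i<a,\ 1\le s\le D}\Big).$$
This is a list of $(a-1)D+2$ elements of $F_0$.

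**Lemma 5.1 [Subspaces have small images]** *Let $V'\subseteq K$ be an $F$-subspace of dimension $a$, and let $X$ be uniform in $K$. Then*
$$\Pr[\Psi(X)\in\Psi(V')]\le3D^{a-1}2^{-j}.$$

**Proof:** The group $H$ acts freely on $V'\setminus\{0\}$ and preserves $\Psi$. So $\Psi(V')$ contains at most $2^{ae}/|H|$ values with nonzero first entry.

Fix such a value and count its preimages $x\in K$. There are at most $|H|$ choices for each of $x_0$ and $x_a$. For $1\le i<a$, the value determines $\mathrm{Nm}(\xi_s+x_i/x_0)$ for all $s$. These are $D$ evaluations of the characteristic polynomial of $x_i/x_0$ over $F_0$, which is monic of degree $D$. They determine that polynomial, leaving at most $D$ choices for its root $x_i/x_0$. The remaining coordinates are free.

The value therefore has probability at most $|H|^2D^{a-1}2^{-(a+1)e}$. Adding the event that the coordinate $x_0$ vanishes, we get the bound
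$$2^{-e}+D^{a-1}|H|2^{-e}\le2^{-e}+\frac{D^{a-1}}{2^j-1}\le3D^{a-1}2^{-j}.\qquad∎$$

### 5.2 Evaluating a Polynomial through a Channel

We start from the interpolation method of Chudnovsky and Chudnovsky [4]. Elements of $\mathrm{GF}(q^m)$ are lifted to functions on a curve over a fixed field $\mathrm{GF}(q)$ and multiplied pointwise. A product of $D$ lifts needs about $Dm$ evaluation points. For a single norm this would already cost $e$ bits, cancelling our gain.

To avoid this, we split each input into constantly many pieces whose lifts have degree much smaller than $m/D$. Only the coefficients of the polynomial then need lifts of full degree, and each term has just one coefficient. The splitting rests on the following fact, proved in Appendix B.

**Lemma 5.2** *Let $U$ be a nonzero $\mathrm{GF}(q)$-subspace of $\mathrm{GF}(q^m)$, and let $\rho\ge m/\dim U$ be an integer. Then $\beta_1U+\dots+\beta_\rho U=\mathrm{GF}(q^m)$ for some field elements $\beta_1,\dots,\beta_\rho$.*

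**Lemma 5.3 [Evaluation near capacity]** *Fix $p\in[0,1/2)$, $\gamma\in(0,1/6]$ and $D\ge1$. For every sufficiently large $\kappa$ there is a predicate channel $\mathsf{Ch}$ with noise $p$ that has the following property. For all sufficiently large $m$ there is $n_0\ge m$ with*
$$n_0\,\mathbf C(\mathsf{Ch})\le(1+8\gamma)\kappa m$$
*such that, for every homogeneous polynomial $\Phi$ of degree $D$ in $D$ variables over $F_0=\mathrm{GF}(2^{\kappa m})$, there are a linear map $L:F_0^D\to\Sigma^{n_0}$ and a function $\mathsf{Dec}$ with*
$$\Pr\big[\mathsf{Dec}(\mathsf{Ch}^{n_0}(L(x)))\ne\Phi(x)\big]\le2^{-\Omega(m)}\quad\text{for all }x\in F_0^D.$$

**Proof:** Put $q=2^\kappa$, $\rho=\lceil D/\gamma\rceil$ and $I=\{1,\dots,D\}\times\{1,\dots,\rho\}$.

*The channel.* An input consists of a bit $z$ and elements $y_{\mu,s}\in\mathrm{GF}(q)$, written in binary, for $\mu\in I^D$ and $1\le s\le D$. The predicate is
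$$f(y,z)=z+\mathrm{Tr}\Big(\sum_{\mu\in I^D}\prod_{s=1}^Dy_{\mu,s}\Big).$$
It is balanced because of $z$, and it depends on neither $m$ nor $\Phi$.

We require $\kappa\ge3D/(c_0\gamma)$. We also require a linear *inner code* $\mathrm{GF}(q)\to\{0,1\}^\nu$, of length $\nu=\lfloor(1+\gamma)\kappa/(1-h_2(p))\rfloor$, with maximal error at most $\gamma/8$ under noise $p$. Both requirements hold for large $\kappa$. The coordinates of the inner code have the form $w\mapsto\mathrm{Tr}(\alpha_uw)$ for some $\alpha_1,\dots,\alpha_\nu\in\mathrm{GF}(q)$.

*The curve.* Set
$$g=\lceil\gamma m/D\rceil,\qquad\Delta=m+2g(D+1),\qquad N=\Delta+\lceil\gamma m\rceil .$$
Then $N\le(1+5\gamma)m+4D+1$. So for large $m$ we have $N\le(1+6\gamma)m\le2m$, and also $2<2g<m$.

Lemma 2.2 gives a curve of genus $g$ over $\mathrm{GF}(q)$ with at least $3m$ rational points and a place $P$ of degree $m$. Pick distinct rational points $P_\infty,P_1,\dots,P_N$, and identify the residue field at $P$ with $F_0$. Let $\mathcal L_i$ be the space of functions with no poles other than one of order at most $i$ at $P_\infty$. By Riemann–Roch:

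- The space $\mathcal L_{2g}$ has dimension $g+1$. Evaluation at $P$ is injective on it, since $2g<m$.
- The space $\mathcal L_{m+2g}$ has dimension $m+g+1$. Its subspace vanishing at $P$ has dimension $g+1$, so evaluation at $P$ maps it onto $F_0$.

*Lifting the polynomial.* Apply Lemma 5.2 to the image of $\mathcal L_{2g}$ in $F_0$, noting that $\rho\ge m/g$. Choosing a linear right inverse, we can write the $s$-th entry of $x$ as
$$\sum_{i=1}^\rho\beta_i\,\varphi_{(s,i)}(P),$$
where each $\varphi_{(s,i)}\in\mathcal L_{2g}$ depends $\mathrm{GF}(q)$-linearly on $x$. Substitution gives
$$\Phi(x)=\sum_{\mu\in I^D}c_\mu\,\varphi_{\mu_1}(P)\cdots\varphi_{\mu_D}(P),$$
with coefficients $c_\mu\in F_0$ independent of $x$. Choose $\psi_\mu\in\mathcal L_{m+2g}$ with $\psi_\mu(P)=c_\mu$, and put
$$G_x=\sum_{\mu\in I^D}\psi_\mu\,\varphi_{\mu_1}\cdots\varphi_{\mu_D}.$$
Then $G_x\in\mathcal L_\Delta$ and $G_x(P)=\Phi(x)$.

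*Encoding.* The word $L(x)$ has one symbol for each pair $(i,u)$ with $1\le i\le N$ and $1\le u\le\nu$. This symbol has $z=0$ and
$$y_{\mu,1}=\alpha_u\,\psi_\mu(P_i)\,\varphi_{\mu_1}(P_i),\qquad y_{\mu,s}=\varphi_{\mu_s}(P_i)\quad(s\ge2).$$
The map $L$ is linear, and the predicate takes the value $\mathrm{Tr}(\alpha_uG_x(P_i))$ on this symbol. With $n_0=N\nu\ge m$,
$$n_0\,\mathbf C(\mathsf{Ch})\le(1+6\gamma)(1+\gamma)\kappa m\le(1+8\gamma)\kappa m.$$

*Decoding.* The output consists of noisy inner codewords for $G_x(P_1),\dots,G_x(P_N)$. Decode each one. The errors are independent, and their expected number is at most $N\gamma/8\le\gamma m/4$. By a Chernoff bound, there are fewer than $\gamma m/2$ except with probability $2^{-\Omega(m)}$.

Distinct members of $\mathcal L_\Delta$ differ at $N-\Delta\ge\gamma m$ or more of the points $P_i$. So nearest-codeword decoding recovers $G_x$, and we output $G_x(P)$. ∎

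We now apply this to the invariant $\Psi$.

**Lemma 5.4 [Leaking the invariant]** *Fix $1\le a<d$, $\varepsilon\in(0,1)$, $p\in[0,1/2)$ and an integer $D\ge4/\varepsilon$. For every sufficiently large $\kappa$ there is a predicate channel $\mathsf{Ch}$ with noise $p$ that has the following property. For all sufficiently large multiples $e$ of $D\kappa$, there is a linear map $L:K\to\Sigma^n$ with*
$$n\ge e/(D\kappa),\qquad n\,\mathbf C(\mathsf{Ch})\le(a-1+\varepsilon)e,$$
*such that, for every $x$, the value $\Psi(x)$ can be recovered from $\mathsf{Ch}^n(L(x))$ with error $2^{-\Omega(k)}$.*

**Proof:** Use Lemma 5.3 with $\gamma=\varepsilon/(16a)$, $m=e/(D\kappa)$ and $\Phi=\mathrm{Nm}$. Each entry of $\Psi(x)$ is the norm of a linear function of $x$, so we concatenate $(a-1)D+2$ encodings. The leakage is at most
$$(a-1+2/D)(1+8\gamma)e\le\Big(a-1+\frac\varepsilon2\Big)\Big(1+\frac\varepsilon{2a}\Big)e\le(a-1+\varepsilon)e.$$
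A union bound over the constantly many entries bounds the error. ∎

### 5.3 DS-Insecurity of the Scheme

**Theorem 5.5 [Attack]** *Fix $a,d,\varepsilon,p,D$ and a sufficiently large $\kappa$ as in Lemma 5.4. There is a predicate channel $\mathsf{ChA}$ with noise $p$ such that, for all sufficiently large multiples $e$ of $D\kappa$ and $k=de$, there is an injective linear code $\mathsf E:K\to\Sigma^n$ with $n=\Theta(k)$ and*
$$n\,\mathbf C(\mathsf{ChA})\le(a-1+\varepsilon)e$$
*for which the following hold.*

1. *If $V$ lies in an $F$-subspace of dimension $a$ and $t>dD$, then $\mathbf{Adv}^{\rm ds}(\mathcal E_t;\mathsf{ChA})\ge1-2^{-\Omega(k)}$.*
2. *If $a=1$ and $V\subseteq F$, then for every $t\ge1$ and every message $M$ with $M[1]\|0^r\notin F$,*
$$\mathbf{SD}(\mathsf Z(0^{tb});\mathsf Z(M))\ge1-2^{-\Omega(k)}.$$

**Proof:** Take $\mathsf{Ch}$ and $L$ from Lemma 5.4. Obtain $\mathsf{ChA}$ by adding $dD\kappa$ input bits that the predicate ignores. The $n$ symbols have at least $k$ such bits in total. Let $\mathsf E(x)$ be $L(x)$ with $x$ written into these bits and the unused ones set to zero. This code is linear and injective. From any constant number of received codewords, the adversary recovers the corresponding values of $\Psi$ with error $2^{-\Omega(k)}$.

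*Part 1.* Let $V'\supseteq V$ be an $F$-subspace of dimension $a$, and write $X^{(i)}=A\cdot(M[i]\|R[i])$. The adversary recovers $\Psi(X^{(i)})$ for $1\le i\le dD+1$. It accepts if there is one $B\in K^*$ such that all these values lie in $\Psi(BV')$.

For the zero message, $B=A$ is a witness. For a uniformly random message, the $X^{(i)}$ are independent and uniform in $K$. Since $k=dDj$, Lemma 5.1 and a union bound show that a witness then exists with probability at most
$$2^k\big(3D^{a-1}2^{-j}\big)^{dD+1}=O(2^{-j}).$$
By averaging, some fixed message is accepted with probability $2^{-\Omega(k)}$, including decoding errors.

*Part 2.* Here $\Psi(x)=(\mathrm{Nm}(x_0),\mathrm{Nm}(x_1))$. Put $u=M[1]\|R[1]$. The adversary recovers $\Psi(A)$ and $\Psi(Au)$, and accepts if
$$\Pi_u(A):=\mathrm{Nm}(A_0)\,\mathrm{Nm}((Au)_1)-\mathrm{Nm}(A_1)\,\mathrm{Nm}((Au)_0)=0 .$$
For the zero message we have $u\in F$. Then $(Au)_i=A_iu$, and the equation holds.

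For the message $M$ we have $u\notin F$, whatever $R[1]$ is. The $F$-linear form $A\mapsto(Au)_0$ is then not a multiple of $A\mapsto A_0$. Indeed, if it were $c$ times that form, then $(A(u-c))_0=0$ for all $A$, forcing $u=c\in F$.

So neither $A_1$ nor $(Au)_0$ vanishes identically on the hyperplane $A_0=0$. A vector space is not the union of two proper subspaces, so both are nonzero at some point of this hyperplane. At that point $\Pi_u\ne0$.

Thus $\Pi_u$ is a nonzero polynomial of degree $2D$ in the $F_0$-coordinates of $A$. By the Schwartz–Zippel lemma it vanishes on at most a fraction $2D\,2^{-j}$ of $K$. The same bound holds on $K^*$, because $\Pi_u(0)=0$. As $A$ is independent of $u$, the claim follows. ∎

For type $(e,d,a)$ we have $(a-1)e=r-e$. So Theorems 4.2 and 5.5 match for every fixed $a$ and $d$. Note that the adversary is never given $A$ in the clear.

### 5.4 Instantiating the Attack

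**Half the secrecy capacity.** Call a representation a *tower representation* if its last $k/2$ coordinates span the subfield $\mathrm{GF}(2^{k/2})$. This is what results from building the field by repeated quadratic extensions.

**Corollary 5.6** *Let $\sigma\ge2$ be a power of two. There are symmetric channels $\mathsf{ChR}$ and $\mathsf{ChA}$, the second a degraded version of the first, with capacities $\sigma+1$ and $1$ and secrecy capacity $\sigma$, such that the following holds. For every sufficiently large power of two $k$, there is a linear code of rate $k/n=\sigma$, decodable without error over $\mathsf{ChR}$, for which*
$$\mathbf{Adv}^{\rm ds}(\mathcal E_t;\mathsf{ChA})\ge1-2^{-\Omega(k)}$$
*in every tower representation, for all $t\ge1$ and all rates $b/n\ge\sigma/2$.*

**Proof:** Apply Lemma 5.4 with $a=1$, $d=2$, $p=0$ and $\varepsilon=1/\sigma$, taking $D$ and $\kappa$ to be powers of two. The word $L(x)$ has at most $k/(2\sigma)$ symbols. Pad it with zero symbols to length $n=k/\sigma$, and attach $\sigma$ bits of $x$ to each symbol, so that all of $x$ appears.

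Let $\mathsf{ChA}$ output the predicate, and let $\mathsf{ChR}$ output the predicate and the attached bits. Both are deterministic maps with equal-sized fibers, so they are symmetric and have the stated capacities. Writing $Y$ and $Z$ for the receiver's and adversary's outputs, the secrecy capacity is $\max\mathbf H(Y|Z)=\sigma$ [20]. The receiver reads $x$ directly.

If $b/n\ge\sigma/2$, then $r\le k/2$ and so $V\subseteq F$. The test from Part 2 of Theorem 5.5 distinguishes $0^{tb}$ from $1^{tb}$. ∎

For these same channels and codes, Theorem 4.2 gives security in every representation at each fixed rate below $(\sigma-1)/2$. With $e,d=\Theta(\sqrt k)$, it gives security at each fixed rate below $\sigma-1$. Letting $\sigma$ grow shows that the fraction one half is optimal.

**One modulus, two paddings.** Let $k=2\cdot3^s$, and let $\theta$ be a root of the irreducible polynomial $T^k+T^{k/2}+1$. It has order $3^{s+1}$. For a power of three $d\le3^s$, the element $\theta^d$ generates the subfield of degree $e=k/d$. Hence placing the padding on the monomials $\theta^i$ with $(i\bmod d)<a$ gives type $(e,d,a)$.

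For $d=3$ and $a=1$, Theorem 5.5 applies to all large $s$, with $D$ and $\kappa$ powers of three. For $d=3^{\lfloor s/2\rfloor}$ and $a=d/3$, Theorem 4.2 gives $\tau=k/3-O(\sqrt k)$. This proves the claims about this modulus in the introduction.

### 5.5 Extensions

**A six-bit channel.** In the seeded game of [1], there is one block, and the adversary sees $A$ before choosing its two messages. This allows a much smaller example.

**Proposition 5.7** *Let $\mathsf{ChA}(y_1,\dots,y_6)=y_1y_2+y_3y_4+y_5$, and take a representation of type $(2n,3,1)$. There is a linear bijection $\mathsf E:K\to(\{0,1\}^6)^n$ for which the seeded scheme has random-message advantage $\mathbf{Adv}^{\rm rds}\le2^{-n/2}$, as defined in [1], and seeded distinguishing advantage at least $1-2^{-4n}$.*

**Proof:** The adversary receives $n$ bits about a uniform $6n$-bit value, and $b=4n$. The leftover hash lemma [1, Lemma 5.1] gives the first bound.

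Write the coordinates $x_0,x_1\in F$ in trace-dual bases, so that $\mathrm{Tr}(x_0x_1)=\sum_{i\le2n}x_{0,i}x_{1,i}$. Write $x_2$ in a basis for which $\mathrm{Tr}(x_2)=\sum_{i\le n}x_{2,i}$. Let the $i$-th symbol of $\mathsf E(x)$ be
$$(x_{0,i},\,x_{1,i},\,x_{0,n+i},\,x_{1,n+i},\,x_{2,i},\,x_{2,n+i}).$$
The XOR of the adversary's bits is then $\Gamma(x)=\mathrm{Tr}(x_0x_1+x_2)$. For $w\in K$ and $v\in F$,
$$\Gamma(w+Av)=\Gamma(w)+\mathrm{Tr}\Big(v\big(A_0w_1+A_1w_0+A_2+\sqrt{A_0A_1}\big)\Big).$$

The event $A_0=A_1=0$ has probability below $2^{-4n}$. Outside it, we can choose $w_0,w_1$ so that the coefficient of $v$ vanishes. Two values of $w_2$ with different traces then give two cosets of $AF$ on which $\Gamma$ is constantly $0$ and constantly $1$. Each coset corresponds to a message, and the XOR distinguishes these two messages perfectly. ∎

**What remains open.** The ordinary binary polynomial basis with contiguous padding has type $(1,k,r)$. There our results give only the half-rate guarantee, and we do not know the true threshold. We also do not know whether the full-rate representations of Section 4 remain secure on all channels when messages may depend on $A$.

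## A Related Work

**Modular schemes.** Tal and Vardy [17] remove the condition in [1] that a uniform input give a uniform output. Tyagi and Vardy [18] treat general channels for uniformly random messages. Hayashi and Matsumoto [10] and Kubischta, Pavlicek and Karmakar [11] obtain semantic security on general channels with other hash families. So the rates of Section 4 were known to be achievable. What that section adds is that scheme (1) itself achieves them in a suitable basis.

The closest work is that of Wiese and Boche [19]. They bound the relevant eigenvalue of the finite-field hash for particular parameters, after restricting the message set. We follow their spectral approach, and the estimate of Sawin and Shusterman [14] lets us keep every message and allow every padding ratio $a/d$. Theorem 5.5 shows that the resulting loss of $e$ bits is a property of the scheme rather than of the analysis.

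**Techniques behind the attack.** Lemma 5.3 builds on interpolation over curves [4], also used in multiplicative secret sharing [3], and on code concatenation [6]. Fosli, Ishai, Kolobov and Wootters [7] study the related goal of evaluating low-degree polynomials on shared data with download close to the output length. We need this for a single evaluation over a growing field, with shares of constant size and one fixed noisy local function.

One-bit leakage from shares over binary extension fields is familiar from the linear repair schemes of Guruswami and Wootters [9]. Our leakage has to be nonlinear, since under a linear leakage map all message cosets behave alike. The computation in Proposition 5.7 is related to the quadratic construction of small Kakeya sets described in [13].

## B Proof of Lemma 5.2

**Proof:** Let $u=\dim U$, and let $U'$ be any $\mathrm{GF}(q)$-subspace, of dimension $u'$. For a uniform nonzero $\beta$,
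$$\mathbf E\,|\beta U\cap U'|=1+\frac{(q^u-1)(q^{u'}-1)}{q^m-1}<1+q^{u+u'-m}\le q^{1+\max(0,\,u+u'-m)}.$$
So some $\beta$ satisfies $\dim(\beta U\cap U')\le\max(0,u+u'-m)$, which gives $\dim(\beta U+U')\ge\min(u+u',m)$. Start from $U'=\{0\}$ and repeat this step $\rho$ times. The dimension reaches $\min(\rho u,m)=m$. ∎
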